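# A short proof of the characterisation of cop-irreducible graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph $G$ with stability number $\alpha(G)$ and adjacency matrix $A_G$ gives rise to the copositive matrix $Z_G=\alpha(G)(I+A_G)-E$, where $E$ is the all-ones matrix. Dickinson and de Zeeuw showed that $Z_G$ is irreducible with respect to the cone of positive semidefinite plus nonnegative matrices if and only if $G$ is connected, $\alpha$-critical and $\alpha$-covered. Their proof determines the minimal zeros of $Z_G$ and then applies general irreducibility criteria. In this paper a short proof is given which needs neither step and uses only elementary linear algebra. Whenever one of the three conditions fails, it supplies an explicit matrix that can be subtracted from $Z_G$.

**MSC:** 05C50, 05C69, 15B48, 90C25.

**Keywords:** $\alpha$-critical, Copositive, Irreducible, Motzkin–Straus, Stability number.

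## 1 Introduction

A real symmetric matrix $X$ is called copositive when $\mathbf{x}^\top X\mathbf{x}\ge 0$ for every nonnegative vector $\mathbf{x}$. For a survey of these matrices and their role in optimisation, see [5]. Positive semidefinite matrices and nonnegative symmetric matrices are the obvious examples, and in studying the copositive cone one is led to ask from which of its members no nonzero matrix of either kind can be subtracted without leaving the cone. Such members are called irreducible [3, 6].

The copositive formulation of the stable set problem [2, 9] attaches a copositive matrix $Z_G$ to each graph $G$. Dickinson and de Zeeuw [4, Theorem 3] proved that $Z_G$ is irreducible exactly when $G$ is connected, $\alpha$-critical and $\alpha$-covered, and they called these graphs cop-irreducible. Theirs is the only proof that we know of. It runs through six lemmas, which include a description of the minimal zeros $\mathbf{v}$ of $Z_G$ and of the supports of the vectors $Z_G\mathbf{v}$. It also invokes two criteria of Hildebrand [6, Corollary 4.2 and Theorem 4.5], the first of which builds on [3, Theorem 2.6]. In particular, the necessity of being $\alpha$-covered is obtained from the existence half of this first criterion, with no explicit decomposition of $Z_G$.

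We will prove the same theorem, for all graphs, directly from the definitions. The main observation is that the weight shifting argument of Motzkin and Straus [9] ignores the matrix entries at non-adjacent pairs of vertices. It therefore applies to suitable perturbations of $Z_G$ as well as to $Z_G$ itself, and reduces their copositivity to a comparison with the matrices $\alpha(G)I-E$. This gives one short lemma, proven in Section 3, from which the copositivity of $Z_G$ and the necessity of all three conditions follow. Sufficiency is then shown in Section 4 by evaluating a decomposition of $Z_G$ at incidence vectors of maximum stable sets and at sums of two such vectors.

Several ingredients come from earlier work. Weight shifting is applied to the zeros of $Z_G$ in [4, Lemma 6], and its form for general quadratic forms underlies the algorithm of Scozzari and Tardella [10]. The edge deletion and the vector $\mathbf{w}$ in our Lemma 4 are taken from [4, Lemmas 4 and 5]. Passing equalities along the edges in Lemma 5 follows [4, Lemma 9]. Laurent and Vargas use the same device, and the same evaluation at zeros, for decompositions $Z_G=P+N$ [7, Lemma 2.4 and Section 5]. The zeros that we use are special cases of their full description in [8], recently rederived in [1]. What is added here is the perturbation lemma, the explicit treatment of graphs which are not $\alpha$-covered, and the resulting removal of the theory of minimal zeros. No cited result is assumed in the proofs.

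### Notation

We write $\mathcal{S}^n$ for the real symmetric matrices of order $n$. Its subcones of copositive, positive semidefinite and entrywise nonnegative matrices are $\mathcal{COP}^n$, $\mathcal{PSD}^n$ and $\mathcal{N}^n$. The identity, all-ones and zero matrices are $I$, $E$ and $O$, the all-ones vector is $\mathbf{1}$, and the unit vectors are $\mathbf{e}_i$. For $S\subseteq\{1,\dots,n\}$ we put $\mathbf{e}_S=\sum_{i\in S}\mathbf{e}_i$, and $X[S]$ is the principal submatrix of $X$ indexed by $S$. The support of a vector is $\operatorname{supp}(\mathbf{x})=\{i:x_i\neq0\}$. For $i\ne j$ we put $F_{ij}=\mathbf{e}_i\mathbf{e}_j^\top+\mathbf{e}_j\mathbf{e}_i^\top$.

## 2 Simple graphs

Throughout, $G$ is a simple graph on the vertices $1,\dots,n$, where $n\ge1$, with edge set $E(G)$ and adjacency matrix $A_G$. Deleting an edge $ij$ gives the graph $G-ij$.

### Stability number

A set of pairwise non-adjacent vertices is stable. The largest size of a stable set is the stability number $\alpha=\alpha(G)$, and stable sets of this size are called maximum. The graph $G$ is

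- **$\alpha$-critical** if $\alpha(G-ij)>\alpha(G)$ for every $ij\in E(G)$;
- **$\alpha$-covered** if every two distinct non-adjacent vertices lie in a common maximum stable set.

We will use criticality in the following standard form.

**Lemma 1.** *If $G$ is $\alpha$-critical and $ij\in E(G)$, then $G$ has maximum stable sets $S,T$ with $\mathbf{e}_S-\mathbf{e}_T=\mathbf{e}_i-\mathbf{e}_j$.*

*Proof.* Take a stable set $B$ of $G-ij$ of size $\alpha+1$. It is too large to be stable in $G$, so it contains both $i$ and $j$. Let $S=B\setminus\{j\}$ and $T=B\setminus\{i\}$. $\square$

## 3 Copositivity

The matrix associated with $G$ is
$$Z_G=\alpha(I+A_G)-E .$$
We need two of its properties, both immediate from this formula:
$$(\mathbf{e}_i-\mathbf{e}_j)^\top Z_G(\mathbf{e}_i-\mathbf{e}_j)=0\qquad\text{for every } ij\in E(G),\tag{1}$$
$$Z_G[S]=\alpha I-E\qquad\text{for every nonempty stable set } S.\tag{2}$$
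The matrix in (2) has eigenvalue $\alpha-|S|$ on $\mathbf{1}$ and acts as multiplication by $\alpha$ on $\mathbf{1}^\perp$.

The next lemma provides matrices which can be subtracted from $Z_G$. Taking $Y=O$, it shows in particular that $Z_G$ is copositive for every graph $G$.

**Lemma 2.** *Let $Y\in\mathcal{S}^n$ have all its eigenvalues at most $1$, and suppose that*

*(a) $(\mathbf{e}_i-\mathbf{e}_j)^\top Y(\mathbf{e}_i-\mathbf{e}_j)=0$ for every $ij\in E(G)$;*

*(b) $Y[S]\mathbf{1}=\mathbf{0}$ for every maximum stable set $S$.*

*Then $M=Z_G-Y$ is copositive.*

*Proof.* We first check that $M[S]$ is positive semidefinite for every nonempty stable set $S$. The eigenvalues of $Y[S]$ are at most $1$, since $I-Y$ is positive semidefinite. If $|S|<\alpha$, then those of $Z_G[S]$ are at least $1$ by (2), and the claim follows. If $|S|=\alpha$, then $M[S]\mathbf{1}=\mathbf{0}$ by (2) and (b), while $\mathbf{u}^\top M[S]\mathbf{u}\ge(\alpha-1)\|\mathbf{u}\|^2\ge0$ for $\mathbf{u}\perp\mathbf{1}$, and the claim again follows.

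Now suppose that $\mathbf{x}^\top M\mathbf{x}<0$ for some $\mathbf{x}\ge\mathbf{0}$, and choose such an $\mathbf{x}$ with smallest support. By the previous paragraph this support is not stable, so it contains an edge $ij$. Let $\mathbf{d}=\mathbf{e}_j-\mathbf{e}_i$, with the two ends named so that $\mathbf{d}^\top M\mathbf{x}\le0$. From (1) and (a) we have $\mathbf{d}^\top M\mathbf{d}=0$. The vector $\mathbf{y}=\mathbf{x}+x_i\mathbf{d}$ is nonnegative, has support $\operatorname{supp}(\mathbf{x})\setminus\{i\}$, and satisfies
$$\mathbf{y}^\top M\mathbf{y}=\mathbf{x}^\top M\mathbf{x}+2x_i\,\mathbf{d}^\top M\mathbf{x}<0 .$$
This contradicts the choice of $\mathbf{x}$. $\square$

## 4 Characterising the cop-irreducible graphs

A copositive matrix $X$ is irreducible with respect to a cone $\mathcal{K}\subseteq\mathcal{COP}^n$ if the only $Y\in\mathcal{K}$ with $X-Y\in\mathcal{COP}^n$ is $Y=O$. We can now state the theorem.

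**Theorem 3** (Dickinson and de Zeeuw [4]). *Let $G$ be any graph on $n\geq 1$ vertices. The matrix $Z_G$ is irreducible with respect to $\mathcal{PSD}^n+\mathcal{N}^n$ if and only if $G$ is connected, $\alpha$-critical and $\alpha$-covered.*

The two lemmas below give the two directions. We begin with necessity, where each condition is handled by one application of Lemma 2.

**Lemma 4.** *If $G$ is not $\alpha$-critical or not $\alpha$-covered, then $Z_G-Y$ is copositive for some nonzero $Y\in\mathcal{N}^n$. If $G$ is not connected, then $Z_G-Y$ is copositive for some nonzero $Y\in\mathcal{PSD}^n$.*

*Proof.* We take the three cases in turn.

1. *$G$ is not $\alpha$-critical.* Choose an edge $ij$ with $\alpha(G-ij)=\alpha$. Then $Z_G-\alpha F_{ij}=Z_{G-ij}$, which is copositive by Lemma 2 applied to the graph $G-ij$ and the zero matrix.

2. *$G$ is not $\alpha$-covered.* Choose distinct non-adjacent vertices $i,j$ which lie in no common maximum stable set, and let $Y=F_{ij}$. Its eigenvalues belong to $\{-1,0,1\}$. It vanishes on the diagonal and at every edge, which gives (a). For every maximum stable set $S$ we have $Y[S]=O$, which gives (b). Hence $Z_G-Y$ is copositive.

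3. *$G$ is not connected.* Partition the vertices into nonempty sets $U,W$ with no edge between them, and let $p,q\ge1$ be the stability numbers of the subgraphs induced by $U,W$ respectively. Put
$$\mathbf{w}=q\,\mathbf{e}_U-p\,\mathbf{e}_W,\qquad Y=\mathbf{w}\mathbf{w}^\top/\|\mathbf{w}\|^2 .$$
The eigenvalues of $Y$ belong to $\{0,1\}$. We have $w_i=w_j$ for every edge $ij$, which gives (a). A maximum stable set $S$ has $p$ vertices in $U$ and $q$ in $W$, so $\mathbf{w}^\top\mathbf{e}_S=0$, which gives (b). Hence $Z_G-Y$ is copositive. $\square$

We now turn to sufficiency.

**Lemma 5.** *Let $G$ be $\alpha$-critical, and let $Z_G=C+P+N$ with $C\in\mathcal{COP}^n$, $P\in\mathcal{PSD}^n$ and $N\in\mathcal{N}^n$. If $G$ is connected then $P=O$, and if $G$ is $\alpha$-covered then $N=O$.*

*Proof.* Call a nonzero vector $\mathbf{x}\ge\mathbf{0}$ a zero if $\mathbf{x}^\top Z_G\mathbf{x}=0$. At a zero, the numbers $\mathbf{x}^\top C\mathbf{x}$, $\mathbf{x}^\top P\mathbf{x}$ and $\mathbf{x}^\top N\mathbf{x}$ are nonnegative with sum $0$, so they all vanish. Therefore
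$$P\mathbf{x}=\mathbf{0}\quad\text{and}\quad N[\operatorname{supp}(\mathbf{x})]=O\qquad\text{for every zero }\mathbf{x}.\tag{3}$$
By (2), $\mathbf{e}_S$ is a zero for every maximum stable set $S$.

Suppose that $G$ is connected. For an edge $ij$, take $S,T$ from Lemma 1. Then (3) gives $P(\mathbf{e}_i-\mathbf{e}_j)=P\mathbf{e}_S-P\mathbf{e}_T=\mathbf{0}$, so all columns of $P$ are equal. For any maximum stable set $S$ we thus have $\alpha P\mathbf{e}_1=P\mathbf{e}_S=\mathbf{0}$, and so $P=O$.

Suppose that $G$ is $\alpha$-covered. For an edge $ij$, again take $S,T$ from Lemma 1. The parallelogram law and (1) give
$$(\mathbf{e}_S+\mathbf{e}_T)^\top Z_G(\mathbf{e}_S+\mathbf{e}_T)
=2\,\mathbf{e}_S^\top Z_G\mathbf{e}_S+2\,\mathbf{e}_T^\top Z_G\mathbf{e}_T-(\mathbf{e}_i-\mathbf{e}_j)^\top Z_G(\mathbf{e}_i-\mathbf{e}_j)=0 ,$$
so $\mathbf{e}_S+\mathbf{e}_T$ is a zero whose support contains $i$ and $j$. Two distinct non-adjacent vertices also lie in the support of a zero, because they lie in a maximum stable set. By (3), every principal submatrix of $N$ of order two vanishes, so $N=O$ when $n\ge2$. When $n=1$, apply (3) to the zero $\mathbf{e}_1$. $\square$

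*Proof of Theorem 3.* If one of the three conditions fails, then Lemma 4 shows that $Z_G$ is not irreducible. If all three hold and $Z_G-(P+N)$ is copositive, with $P\in\mathcal{PSD}^n$ and $N\in\mathcal{N}^n$, then Lemma 5 shows that $P+N=O$. $\square$

Taking $P=O$ in Lemma 5, these two lemmas also recover [4, Lemma 8]: the matrix $Z_G$ is irreducible with respect to $\mathcal{N}^n$ if and only if $G$ is $\alpha$-critical and $\alpha$-covered.

## 5 Conclusion

We have given a self-contained proof of the characterisation of cop-irreducible graphs, which uses one weight shifting argument for necessity and explicit zeros for sufficiency.

The proof also quantifies the step for which [4] relies on a general existence criterion. If two distinct non-adjacent vertices $i,j$ lie in no common maximum stable set, then $Z_G-F_{ij}$ is copositive. The coefficient of $F_{ij}$ cannot be increased in general. For opposite vertices $i,j$ of the cycle of length six, the quadratic form of $Z_G-tF_{ij}$ takes the value $2-2t$ at $\mathbf{e}_i+\mathbf{e}_j$.

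We have not addressed the finer question, studied computationally in [4], of which cop-irreducible graphs give extreme copositive matrices. Since Lemma 2 places no sign condition on $Y$, it may be of use there as well.

## References

Statement numbers for [4] refer to the preprint of January 27, 2019, and those for [6, 7] to the arXiv versions.

[1] Jineon Baek and Luis Felipe Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010, 2026.

[2] Etienne de Klerk and Dmitrii V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12(4):875–892, 2002.

[3] Peter J.C. Dickinson, Mirjam Dür, Luuk Gijben, and Roland Hildebrand. Irreducible elements of the copositive cone. *Linear Algebra and its Applications*, 439(6):1605–1626, 2013.

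[4] Peter J.C. Dickinson and Reinier de Zeeuw. Generating irreducible copositive matrices using the stable set problem. Preprint, Optimization Online, January 27, 2019.

[5] Mirjam Dür. Copositive programming – a survey. In *Recent Advances in Optimization and its Applications in Engineering*, pages 3–20. Springer, 2010.

[6] Roland Hildebrand. Minimal zeros of copositive matrices. *Linear Algebra and its Applications*, 459:154–174, 2014. arXiv:1401.0134.

[7] Monique Laurent and Luis Felipe Vargas. Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. *Mathematics of Operations Research*, 2022. doi:10.1287/moor.2022.1290, arXiv:2109.12876.

[8] Monique Laurent and Luis Felipe Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. arXiv:2103.01574, 2021.

[9] Theodore S. Motzkin and Ernst G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

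[10] Andrea Scozzari and Fabio Tardella. A clique algorithm for standard quadratic programming. *Discrete Applied Mathematics*, 156:2439–2448, 2008.
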